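\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ua}{\underline{\alpha}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp error and perturbation bounds of the general absolute value equations for most right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the absolute value equations (AVEs) $Ax-B|x|=b$ and $Ax-|Bx|=b$, Wu and Li bounded the error by $\oa$ times the residual. Their constant $\oa$ is dictated by the worst right-hand side. We prove that in any ball of right-hand sides with relative radius $\delta$, outside a fraction $\eps$ of its volume, $\oa$ can be replaced in the Euclidean norm by $54n(\alpha_0+\theta)/(\eps\delta)$. Here $\alpha_0$ is a lower bound for every valid error constant, and $\theta$ is a monotonicity defect that vanishes when $\sigma_{\min}(A)>\sigma_{\max}(B)$. The factor $n/(\eps\delta)$ is optimal up to an absolute constant, and the gain over $\oa$ is unbounded. When $\theta=0$, the condition number in the relative bound for small perturbations of $b$ can be replaced by its logarithm, times the same factor. An application to the linear complementarity problem (LCP) is included.
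\end{abstract}

\section{Introduction}

This paper concerns the general absolute value equations (AVEs)
\begin{equation}\label{p1}
Ax-B|x|=b
\end{equation}
and
\begin{equation}\label{p2}
Ax-|Bx|=b,
\end{equation}
with $A,B\in\R^{n\times n}$ and $b\in\R^n$. The first type is due to Rohn \cite{Rohn} and the second to Wu \cite{Wu}. Much of their interest comes from their close relation to the linear complementarity problem (LCP), see \cite{MM}.

Write $F(x)$ for the left side of either equation and $r(x)=F(x)-b$ for the residual. Let $\mathcal J$ be the set of matrices $A-BD$ for (\ref{p1}), or $A-DB$ for (\ref{p2}), where $D$ is diagonal with entries in $[-1,1]$. For any $x,y$,
\begin{equation}\label{slope}
F(x)-F(y)=J(x-y)\quad\text{for some }J\in\mathcal J.
\end{equation}
We call the AVEs \emph{regular} if every $J\in\mathcal J$ is nonsingular. There is then a unique solution $x^*$, and Wu and Li \cite[Theorems 2.1 and 2.2]{WL} proved that for all $x$,
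\begin{equation}\label{WL}
\frac{1}{\ua}\|r(x)\|\le\|x-x^*\|\le\oa\|r(x)\|,\qquad
\ua=\max_{J\in\mathcal J}\|J\|,\quad \oa=\max_{J\in\mathcal J}\|J^{-1}\|.
\end{equation}
Their perturbation bounds \cite[Theorems 3.1 and 3.2]{WL} use the same constant, taken for the original or for the perturbed equation.

For $B=I$, the upper bound in (\ref{WL}) is due to Zamani and Hlad\'{\i}k \cite{ZH}. Xie, Qi and Han \cite{XQH} extended it to rectangular systems and preconditioned residuals. The corresponding bounds for the LCP are those of Chen and Xiang \cite{CX06,CX07}. All these constants are independent of $b$, and for (\ref{p1}) no such constant in front of $\|r(x)\|$ can be smaller than $\oa$, see Proposition \ref{range}. For an individual solvable equation, some constant exists as soon as
\[
\alpha_0:=\sup_{x\ne0}\frac{\|x\|}{\|F(x)\|}
\]
is finite, see \cite{ZH} and \cite[Theorem 3.13]{XQH}. That result is proved by contradiction and gives no value for the constant.

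No error constant is smaller than $\alpha_0$, whatever $b$ is, and the ratio $\oa/\alpha_0$ is unbounded even for $n=2$. We determine where between these two numbers the best constant usually lies. The results are as follows.
\begin{itemize}
\item Under the hypothesis of Wu and Li, $\oa$ can be replaced by $54n(\alpha_0+\theta)/(\eps\delta)$ for all but an $\eps$-fraction of any ball of relative radius $\delta$ (Theorem \ref{main}). The bound still holds for all $x$. If $\sigma_{\min}(A)>\sigma_{\max}(B)$, then $\theta=0$. The bound also extends to equations with $\oa=\infty$ (Corollary \ref{boundary}).
\item The factor $n/(\eps\delta)$ is optimal in all three parameters (Theorem \ref{sharp}). The term $\theta$ can be removed at the cost of a factor exponential in $n$, and such a cost is unavoidable (Theorems \ref{all} and \ref{expo}).
\item If $\theta=0$, the condition number $\kappa$ in \cite[Theorem 3.1]{WL} can be replaced, for small perturbations, by a multiple of $n\log(6\kappa/\eps)/(\eps\delta)$ (Theorem \ref{log}). We also cover perturbations of $A$ and $B$ that destroy regularity (Theorem \ref{pert}).
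\item For the positive definite LCP, the perturbation constant is usually controlled by the values of $z^TMz$ on the nonnegative orthant alone (Theorem \ref{lcp}).
\end{itemize}

Several ideas in the proofs come from earlier work. We use Minty's parametrization of a monotone graph \cite{Minty}, with which Alberti and Ambrosio \cite{AA} bounded the variation of monotone maps. Estimating difference quotients by a maximal function is a standard device for Sobolev functions. The use of a semigroup to control the dimension comes from Stein and Str\"omberg \cite{SS} and, for difference quotients, from Ambrosio, Bru\`e and Trevisan \cite{ABT}. Drawing data at random near an arbitrary point is the viewpoint of smoothed analysis \cite{ST}. For linear systems, the influence of $b$ on conditioning was studied by Chan and Foulser \cite{CF}. The step that we believe to be new is Lemma \ref{key}, with its linear dependence on $n$.

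Section 2 contains the error bounds and their sharpness, and Section 3 the perturbation bounds. Section 4 treats the LCP, Section 5 gives an example, and Section 6 concludes.

\medskip
We close this section with notation and two standard facts. From now on $\|\cdot\|$ is the Euclidean norm or the spectral norm, $x_\pm=\max\{0,\pm x\}$, and $e_i$ is the $i$th unit vector. A map $G$ is \emph{monotone} if $\langle G(u)-G(v),u-v\rangle\ge0$ for all $u,v$. Throughout, $0<\eps<1$ and
\[
U=\{b:\|b-\bar b\|\le\varrho\},\qquad \nu=\|\bar b\|+\varrho,\qquad \delta=\varrho/\nu\in(0,1],
\]
where $\bar b\in\R^n$ and $\varrho>0$ are arbitrary. We call $\delta$ the \emph{relative radius} of $U$. A statement holds \emph{for all but an $\eps$-fraction of $b\in U$} if it holds outside a set of volume at most $\eps\vol U$. The choice $\bar b=0$ gives $\delta=1$ and corresponds to a uniformly distributed direction of $b$.

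First, a continuous map $\Psi:\R^n\to\R^n$ with $\|\Psi(u)-\Psi(v)\|\ge\gamma\|u-v\|$, $\gamma>0$, is a bijection. Indeed, its range is closed, and it is open by invariance of domain. So for regular AVEs, $F^{-1}$ exists and is Lipschitz continuous, and $\|F^{-1}(b)\|\le\alpha_0\|b\|$.

Second, the volume $\omega_n$ of the unit ball satisfies $2\omega_{n-1}\le\sqrt n\,\omega_n$. Hence, for every hyperplane $H$ and $t>0$,
\begin{equation}\label{slab}
\vol\{b\in U:\dist(b,H)\le t\varrho\}\le t\sqrt n\,\vol U.
\end{equation}

\section{Error bound}

\subsection{Framework of error bounds for most right-hand sides}

For regular AVEs, the best error constant at a given $b$ is
\[
c(b)=\sup_{x\ne x^*}\frac{\|x-x^*\|}{\|r(x)\|}.
\]
The following elementary fact shows that a smaller constant in (\ref{WL}) must exclude some right-hand sides, and that it cannot go below $\alpha_0$.

\begin{prop}\label{range}
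For regular AVEs, $\min_b c(b)=\alpha_0$. For regular AVEs (\ref{p1}), $\max_b c(b)=\oa$.
\end{prop}
\begin{proof}
Taking $x=tz$ with $t\to\infty$ gives $c(b)\ge\|z\|/\|F(z)\|$ for all $z\neq0$, and $c(0)=\alpha_0$. By (\ref{WL}), $c(b)\le\oa$. Choose $D$ and $h\ne0$ with $\|h\|=\oa\|(A-BD)h\|$, and put $x=(D|h|+h)/2$ and $y=(D|h|-h)/2$. Then $x-y=h$ and $|x|-|y|=Dh$, so $c(F(y))\ge\oa$.
\end{proof}

We need three lemmas. The first is the Hopf--Dunford--Schwartz maximal theorem for the heat semigroup, see \cite[Section VIII.7]{DS} and \cite{SS}. Let $\varphi_t(y)=(2\pi t)^{-n/2}\exp(-\|y\|^2/(2t))$.

\begin{lemma}\label{HDS}
Let $f\ge0$ be integrable on $\R^n$ and let $f^*(b)=\sup_{s>0}\frac1s\int_0^s(\varphi_t*f)(b)\,dt$. Then $\vol\{f^*>\lambda\}\le\lambda^{-1}\int f$ for every $\lambda>0$.
\end{lemma}

The second lemma is the main step. Its conclusion does not involve the Lipschitz constant of $G$.

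\begin{lemma}\label{key}
Let $G:\R^n\to\R^n$ be monotone and Lipschitz continuous, and let $R>0$. For all but an $\eps$-fraction of $b\in U$, we have
\[
\|G(b')-G(b)\|\le\frac{50nR}{\eps\varrho}\|b'-b\|
\]
for every $b'\in\R^n$ such that $\|G\|\le R$ on the segment $[b,b']$.
\end{lemma}
\begin{proof}
Replacing $G$ by $v\mapsto G(\bar b+\varrho v)/(nR)$, we may assume that $U$ is the unit ball and $R=1/n$. The constant to be obtained is then $50/\eps$.

\emph{Step 1: the exceptional set.} Let $\Phi(v)=v+G(v)$. Monotonicity gives $\|\Phi(u)-\Phi(v)\|\ge\|u-v\|$, so $\Phi$ is a bi-Lipschitz bijection. Put
\[
a=1+\frac1n,\qquad w(y)=\max\{1,\|y\|/a\}^{-2n},\qquad f=(w\circ\Phi)\,|\det\Phi'|.
\]
The substitution $y=\Phi(v)$ gives $\int f=\int w=2a^n\omega_n\le2\mathrm e\,\omega_n$ and
\begin{equation}\label{conv}
(\varphi_t*f)(b)=\int_{\R^n}\varphi_t(\Phi^{-1}(y)-b)\,w(y)\,dy.
\end{equation}
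By Lemma \ref{HDS}, $f^*(b)\le2\mathrm e/\eps$ for all but an $\eps$-fraction of $b\in U$.

Fix such a $b$ and a point $b'$ with $\|G\|\le1/n$ on $[b,b']$. Put $\tau=\|b'-b\|$ and $L=\|G(b')-G(b)\|$. If $\tau\ge1/(25n)$, then $L\le2/n\le50\tau$. So assume that $\tau<1/(25n)$ and $L>0$.

\emph{Step 2: comparison of kernels.} For $p\in[b,b']$ let $z(p)=b+G(p)$, so that $\|z(p)\|\le a$. Let $y=\Phi(v)$ be arbitrary and put $g=G(v)-G(p)$. Then $y-z(p)=v-b+g$, and $\langle v-p,g\rangle\ge0$ by monotonicity. Therefore
\begin{align*}
\|y-z(p)\|^2&=\|v-b\|^2+2\langle v-p,g\rangle+\|g+p-b\|^2-\|p-b\|^2\\
&\ge\|v-b\|^2-\tau^2.
\end{align*}
It follows that, for all $y\in\R^n$, $p\in[b,b']$ and $t\ge\tau^2$,
\begin{equation}\label{kernel}
\varphi_t(\Phi^{-1}(y)-b)\ge\mathrm e^{-1/2}\varphi_t(y-z(p)).
\end{equation}

\emph{Step 3: slicing.} Let $\tau^2\le t\le4\tau^2$, so that $n\sqrt t\le0.08$. Put $u=(G(b')-G(b))/L$ and $H_s=\{y:\langle u,y\rangle=s\}$. By the intermediate value theorem, for each $s$ in an interval of length $L$ there is $p\in[b,b']$ with $z:=z(p)\in H_s$. With this $z$,
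\[
\int_{H_s}\varphi_t(y-z)\,w(y)\,dy=\frac{1}{\sqrt{2\pi t}}\,\mathbb E\,w(z+\sqrt t\,\xi),
\]
where $\xi$ is a standard Gaussian vector in $u^\perp$ ($\xi=0$ if $n=1$). Since $-\ln w(y)\le n(\|y\|^2/a^2-1)_+$, $\|z\|\le a$ and $a\ge1$, we get
\[
\mathbb E\big[-\ln w(z+\sqrt t\,\xi)\big]
\le2n\sqrt t\;\mathbb E\langle z/a,\xi\rangle_++nt\,\mathbb E\|\xi\|^2
\le n\sqrt t+n^2t<0.09.
\]
Jensen's inequality yields $\mathbb E\,w(z+\sqrt t\,\xi)\ge\mathrm e^{-0.09}\ge0.91$. By (\ref{kernel}), the integrand of (\ref{conv}) has integral at least $0.91/\sqrt{2\pi\mathrm e\,t}$ over each of these hyperplanes. Fubini's theorem now gives $(\varphi_t*f)(b)\ge0.91L/\sqrt{2\pi\mathrm e\,t}$. Hence
\[
\frac{2\mathrm e}{\eps}\ge f^*(b)\ge\frac1{4\tau^2}\int_{\tau^2}^{4\tau^2}\frac{0.91L}{\sqrt{2\pi\mathrm e\,t}}\,dt
=\frac{0.91}{2\sqrt{2\pi\mathrm e}}\,\frac L\tau.
\]
As $4\mathrm e\sqrt{2\pi\mathrm e}<45$ and $45/0.91<50$, we conclude that $L\le50\tau/\eps$.
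\end{proof}

\begin{lemma}\label{global}
Let $G$ be monotone and Lipschitz continuous, and let $\|G(v)\|\le\gamma\|v\|$ for all $v$, where $\gamma>0$. For all but an $\eps$-fraction of $b\in U$,
\[
\|G(b')-G(b)\|\le\frac{53n\gamma}{\eps\delta}\|b'-b\|\quad\text{for all }b'\in\R^n.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{key} with $R=1.05\gamma\nu$. This covers every $b'$ with $\|b'-b\|\le\nu/20$. For the other $b'$, we have $\|G(b')-G(b)\|\le\gamma(2\nu+\|b'-b\|)\le41\gamma\|b'-b\|$.
\end{proof}

For regular AVEs, the \emph{monotonicity defect} $\theta$ is the least number $\theta\ge0$ for which some orthogonal matrix $Q$ satisfies
\begin{equation}\label{theta}
v^TQJ^{-1}v\ge-\theta\|v\|^2\quad\text{for all }v\in\R^n,\ J\in\mathcal J.
\end{equation}
The least value exists by compactness, and $\theta\le\oa$. Condition (\ref{theta}) is one-sided, so it allows $\theta=0$ with $\oa$ arbitrarily large. We can now state the main result.

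\begin{theorem}\label{main}
Let the AVEs (\ref{p1}) or (\ref{p2}) be regular. For all but an $\eps$-fraction of $b\in U$,
\begin{equation}\label{mainbound}
\frac1{\ua}\|r(x)\|\le\|x-x^*\|\le\alpha_\eps\|r(x)\|\quad\text{for all }x\in\R^n,
\end{equation}
where
\[
\alpha_\eps=\min\Big\{\oa,\ \frac{54n}{\eps\delta}(\alpha_0+\theta)\Big\}.
\]
\end{theorem}
\begin{proof}
By (\ref{WL}), only the second term of the minimum needs proof. Take $Q$ as in (\ref{theta}) and define
\begin{equation}\label{G}
G(v)=QF^{-1}(v)+\theta v.
\end{equation}
By (\ref{slope}), $F^{-1}(u)-F^{-1}(v)=J^{-1}(u-v)$ for some $J\in\mathcal J$. So $G$ is monotone and Lipschitz continuous. Also $\|G(v)\|\le(\alpha_0+\theta)\|v\|$. Let $b$ be as in Lemma \ref{global} and take $b'=F(x)$, so that $b'-b=r(x)$. Then
\[
\|x-x^*\|\le\|G(b')-G(b)\|+\theta\|r(x)\|
\le\Big(\frac{53n}{\eps\delta}(\alpha_0+\theta)+\theta\Big)\|r(x)\|,
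\]
which implies (\ref{mainbound}).
\end{proof}

\begin{remark}
The exceptional set depends only on $F$, $U$ and $\eps$. Thus $x$ may be chosen in any way after $b$ is known, for example by an iterative solver. The theorem does not decide whether one prescribed $b$ is exceptional.
\end{remark}

We call the AVEs \emph{monotone} if some orthogonal $Q$ satisfies
\begin{equation}\label{mon}
h^TQ^TJh\ge0\quad\text{for all }h\in\R^n,\ J\in\mathcal J.
\end{equation}
For regular AVEs, the substitution $v=Jh$ shows that this means $\theta=0$. In the monotone case regularity can be dropped.

\begin{cor}\label{boundary}
Let the AVEs (\ref{p1}) or (\ref{p2}) be monotone with $\alpha_0<\infty$. For all but an $\eps$-fraction of $b\in U$ there is exactly one solution $x^*$, and
\[
\|x-x^*\|\le\frac{54n\alpha_0}{\eps\delta}\|r(x)\|\quad\text{for all }x\in\R^n.
\]
\end{cor}
\begin{proof}
Let $F_k(x)=F(x)+Qx/k$, which amounts to replacing $A$ by $A+Q/k$. By (\ref{mon}), these AVEs are regular and monotone. Since $\langle Qx,F(x)\rangle\ge0$, we have $\|F_k(x)\|\ge\|F(x)\|\ge\|x\|/\alpha_0$.

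Let $E_k$ be the exceptional set of Theorem \ref{main} for $F_k$. By Fatou's lemma, $E=\liminf E_k$ has volume at most $\eps\vol U$. If $b\in U\setminus E$ and $x_k=F_k^{-1}(b)$, then for infinitely many $k$,
\[
\|x-x_k\|\le\frac{54n\alpha_0}{\eps\delta}\|F_k(x)-b\|\quad\text{for all }x.
\]
As $\|x_k\|\le\alpha_0\|b\|$, a subsequence of these $x_k$ converges to a point $x^*$, and $F(x^*)=b$. Passing to the limit gives the bound, and the bound implies uniqueness.
\end{proof}

With neither regularity nor monotonicity, a simpler argument still gives an explicit constant, at an exponential cost in $n$.

\begin{theorem}\label{all}
For the AVEs (\ref{p1}), assume that $\alpha_0<\infty$. Let $\Sigma=F(\{x:x_1x_2\cdots x_n=0\})$ and $d=\dist(b,\Sigma)$. If $d>0$ and the solution set $X^*$ is nonempty, then
\[
\dist(x,X^*)\le\alpha_0\Big(1+\frac{2\|b\|}{d}\Big)\|r(x)\|\quad\text{for all }x\in\R^n.
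\]
Moreover, $2\|b\|/d\le n^{3/2}2^n/(\eps\delta)$ for all but an $\eps$-fraction of $b\in U$.
\end{theorem}
\begin{proof}
Every $x^*\in X^*$ satisfies $\|x-x^*\|\le\alpha_0(2\|b\|+\|r(x)\|)$. This suffices when $\|r(x)\|\ge d$.

Let $\|r(x)\|<d$, and let $O$ be a closed orthant containing $x$. On $O$, the map $F$ is given by a matrix $J$. If $J$ were singular, we could move from $x$ along its kernel to the boundary of $O$. This would give $F(x)\in\Sigma$, contrary to $\|r(x)\|<d$. So $J$ is nonsingular, and the boundary of the closed cone $JO$ lies in $\Sigma$. The open ball with center $b$ and radius $d$ meets $JO$ and misses its boundary, so the closed ball lies in $JO$. Hence $x^*=J^{-1}b\in X^*$, and for every unit vector $v$,
\[
2d\|J^{-1}v\|\le\|J^{-1}(b+dv)\|+\|J^{-1}(b-dv)\|\le2\alpha_0(\|b\|+d).
\]
The bound follows from $x-x^*=J^{-1}r(x)$.

Finally, $\Sigma$ is covered by $n2^{n-1}$ hyperplanes. Apply (\ref{slab}) to each of them with $t=\eps/(n^{3/2}2^{n-1})$ and use $\|b\|\le\nu$.
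\end{proof}

\subsection{Estimations of $\theta$ and $\alpha_0$}

Wu and Li estimate $\oa$ under three conditions: $\sigma_{\min}(A)>\sigma_{\max}(B)$, $\sigma_{\max}(A^{-1}B)<1$, and the spectral radius condition $\rho(|A^{-1}B|)<1$. The first two lead to monotone AVEs. The third is discussed in Section 2.3.

\begin{prop}\label{sv}
If $\sigma_{\min}(A)\ge\sigma_{\max}(B)$, then the AVEs (\ref{p1}) and (\ref{p2}) are monotone. If the inequality is strict, they are regular and $\theta=0$.
\end{prop}
\begin{proof}
Let $A=QP$ be a polar decomposition. Every $J\in\mathcal J$ has $\|J-A\|\le\|B\|$, so $h^TQ^TJh\ge(\sigma_{\min}(A)-\sigma_{\max}(B))\|h\|^2$.
\end{proof}

If $\sigma_{\max}(A^{-1}B)\le1$, Proposition \ref{sv} applies to $x-A^{-1}B|x|=A^{-1}b$. The residual is then $A^{-1}r(x)$, and the point taken from $U$ is $A^{-1}b$.

For monotone AVEs, $\alpha_0$ can be estimated by solving $2n$ equations.

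\begin{theorem}\label{est}
Let (\ref{mon}) hold. Suppose that each equation $F(z)=\pm Qe_i$, $1\le i\le n$, is solvable. Choose one solution of each, and let $m$ be the largest of their norms. Then $m\le\alpha_0\le6nm$.
\end{theorem}
\begin{proof}
The first inequality is clear. Given $x$, put $v=Q^TF(x)$. Fix $i$, take $s=\pm1$ with $sx_i=|x_i|$, and let $z$ be the chosen solution of $F(z)=sQe_i$. The map $Q^TF$ is monotone and positively homogeneous. So for $t>0$,
\[
0\le\langle x-tz,v-tse_i\rangle\le\|x\|\|v\|-t|x_i|+tm\|v\|+t^2m.
\]
Dividing by $t$ and taking the infimum gives $|x_i|\le m\|v\|+2\sqrt{m\|x\|\|v\|}$. If $\|x\|>6nm\|v\|$, it follows that
\[
|x_i|\le\Big(\frac16+\frac2{\sqrt6}\Big)\frac{\|x\|}{\sqrt n}<\frac{\|x\|}{\sqrt n}
\]
for every $i$, which is impossible.
\end{proof}

\subsection{Sharpness}

We first show that the factor $n/(\eps\delta)$ cannot be improved, even for $B=I$ and symmetric $A$.

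\begin{theorem}\label{sharp}
Let $n=2m$, $0<\eps\le1/16$ and $0<\delta\le1$. For $t>0$, let $B=I$ and let $A$ be block diagonal with $m$ blocks
\[
\begin{bmatrix}2+t&1\\1&2+t\end{bmatrix}.
\]
Then $\theta=0$, $\alpha_0\le2$ and $\oa=1/t$. Let $U$ have center $(1-\delta)n^{-1/2}(1,\dots,1)^T$ and radius $\delta$. For all sufficiently small $t$,
\[
c(b)>\frac{n\alpha_0}{144\,\eps\delta}
\]
on a subset of $U$ with volume greater than $\eps\vol U$.
\end{theorem}
\begin{proof}
We have $\sigma_{\min}(A)=1+t$ and $\|(A-I)^{-1}\|=1/t$, so $\theta=0$ and $\oa=1/t$. On one block,
\[
x^TF(x)=t\|x\|^2+(x_1+x_2)^2+2\|x_-\|^2\ge(2-\sqrt2)\|x\|^2,
\]
as one checks in each quadrant. Summing over the blocks gives $\alpha_0\le2$.

Let $(b_1,b_2)$ be one block of $b$, and put $p=(b_1+b_2)/\sqrt2$ and $q=(b_1-b_2)/\sqrt2$. Suppose that $p,q>0$. For small $t$, the corresponding block of $x^*$ is
\[
\begin{bmatrix}1+t&1\\1&3+t\end{bmatrix}^{-1}\begin{bmatrix}b_1\\b_2\end{bmatrix}
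\longrightarrow\frac12\begin{bmatrix}3b_1-b_2\\b_2-b_1\end{bmatrix}\qquad(t\to0),
\]
because the limit has signs $(+,-)$. Exchanging these two components of $x^*$ exchanges $b_1$ and $b_2$ in $F(x^*)$. Hence $c(b)\ge|x_1^*-x_2^*|/|b_1-b_2|$. The case $q<0$ is symmetric, so
\begin{equation}\label{jump}
\liminf_{t\to0}c(b)\ge\frac32+\frac p{2|q|}\qquad\text{if }p>0,\ q\ne0.
\end{equation}

Let $b$ be uniformly distributed in $U$. In block $i$ write
\[
p_i=\frac{1-\delta}{\sqrt m}+\varrho_i\cos\phi_i,\qquad q_i=\varrho_i\sin\phi_i.
\]
Given the radii $\varrho_i$, the angles $\phi_i$ are independent and uniform on $(-\pi,\pi]$. Since $\sum\varrho_i^2\le\delta^2$, at least $m/2$ blocks have $\varrho_i\le\delta\sqrt{2/m}$. Put $\phi_0=8\pi\eps/n\le\pi/4$. One of these blocks has $0<|\phi_i|\le\phi_0$ with probability at least
\[
1-(1-\phi_0/\pi)^{m/2}\ge1-\mathrm e^{-2\eps}>\eps.
\]
For that block,
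\[
\frac{p_i}{2|q_i|}\ge\frac1{2\phi_0}\Big(\frac{1-\delta}{\sqrt2\,\delta}+\frac1{\sqrt2}\Big)
=\frac n{16\sqrt2\,\pi\eps\delta}>\frac n{72\,\eps\delta}.
\]
The claim follows from (\ref{jump}), Fatou's lemma and $\alpha_0\le2$.
\end{proof}

Next we show that $\theta$ cannot be deleted from Theorem \ref{main}, and that Theorem \ref{all} needs an exponential factor.

\begin{theorem}\label{expo}
For $n=2m+2$ there are regular AVEs (\ref{p1}) with $\rho(|A^{-1}B|)=0$ and $\alpha_0\le32n$ such that $c(b)\ge(3/2)^m$ on at least half of the unit ball.
\end{theorem}
\begin{proof}
Let $K=28\sqrt n$, $x=(w,u_0,v_1,u_1,\dots,v_m,u_m)$ and $b=(g,p_0,q_1,p_1,\dots,q_m,p_m)$. Consider the equations $w=g$, $u_0=p_0$ and
\[
v_i=K|w|-|u_{i-1}|+q_i,\qquad u_i=\tfrac34\big(v_i+|v_i|-K|w|\big)+p_i\qquad(1\le i\le m).
\]
Here $A$ is unit lower triangular and $B$ is strictly lower triangular. So the AVEs are regular and $\rho(|A^{-1}B|)=0$.

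Let $\|b\|\le1$ and $S=K|g|$. We obtain in turn
\[
v_i\le S+1,\qquad |u_i|\le\tfrac34S+\tfrac52,\qquad v_i\ge\tfrac14S-\tfrac72.
\]
Hence $\alpha_0\le\sqrt n(K+4)\le32n$. By (\ref{slab}), $|g|>1/(2\sqrt n)$ on at least half of the unit ball. There $S>14$, so all $v_i>0$ and
\[
u_i=-\tfrac32|u_{i-1}|+\tfrac34S+\tfrac32q_i+p_i.
\]
For almost every such $b$ no $u_i$ vanishes, because $\Sigma$ is a null set. Then $c(b)\ge|\partial u_m/\partial p_0|=(3/2)^m$.
\end{proof}

\section{Perturbation bound}

We begin with a perturbation of $b$ alone. For this case, \cite[Theorem 3.1]{WL} states that
\begin{equation}\label{WLpert}
\frac{\|x^*-y^*\|}{\|x^*\|}\le\oa(\|A\|+\|B\|)\frac{\|\Delta b\|}{\|b\|},
\end{equation}
where $F(y^*)=b+\Delta b$. For monotone AVEs and most $b$, the condition number in (\ref{WLpert}) matters only through its logarithm.

\begin{theorem}\label{log}
Let the AVEs (\ref{p1}) or (\ref{p2}) be regular. Let $\kappa\ge\alpha_0\ua$, for example $\kappa=\oa(\|A\|+\|B\|)$, and put
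\[
\ell=\Big\lceil\log_2\frac{6\kappa}\eps\Big\rceil,\qquad\Gamma=\frac{401n\ell}{\eps\delta}.
\]
For all but an $\eps$-fraction of $b\in U$, and for every $\Delta b$ with $\Gamma\|\Delta b\|\le\|b\|$,
\[
\|x^*-y^*\|\le\Gamma\Big(\frac{\|x^*\|}{\|b\|}+\theta\Big)\|\Delta b\|.
\]
In particular, if $\theta=0$, then
\begin{equation}\label{rel}
\frac{\|x^*-y^*\|}{\|x^*\|}\le\Gamma\,\frac{\|\Delta b\|}{\|b\|}.
\end{equation}
\end{theorem}
\begin{proof}
Let $E_0=\{b\in U:\|b\|\le\eps\nu/6\}$. If $\varrho<\nu/3$, then $E_0$ is empty, since $\|b\|\ge\nu-2\varrho$ on $U$. Otherwise $E_0$ lies in a ball of radius $\eps\varrho/2$. In both cases $\vol E_0\le\frac\eps2\vol U$.

Let $G$ be the map (\ref{G}) and let $Z=(\alpha_0+\theta)\nu$. For $1\le j\le\ell$, let $E_j$ be the exceptional set of Lemma \ref{key} with $R_j=2^{2-j}Z$ in place of $R$ and $\eps/(2\ell)$ in place of $\eps$. The union of $E_0,\dots,E_\ell$ has volume at most $\eps\vol U$. Fix $b\in U$ outside it.

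Put $\zeta=\|x^*\|+\theta\nu$, so that $\|G(b)\|\le\zeta\le Z$. Since $\|x^*\|\ge\|b\|/\ua>\eps\alpha_0\nu/(6\kappa)$ and $\kappa\ge1$, we have $\zeta>2^{-\ell}Z$. So $2\zeta\le R_j<4\zeta$ for some $j$.

Let $p\in[b,b+\Delta b]$ be such that $\|G\|\le R_j$ on $[b,p]$. Lemma \ref{key} gives
\begin{equation}\label{boot}
\|G(p)-G(b)\|\le\frac{400n\ell}{\eps\delta}\,\frac\zeta\nu\,\|\Delta b\|<\zeta,
\end{equation}
where we used $\Gamma\|\Delta b\|\le\|b\|\le\nu$. Hence $\|G(p)\|<2\zeta\le R_j$. So the segment has no first point at which $\|G\|$ reaches $R_j$, and (\ref{boot}) holds for $p=b+\Delta b$. As $\theta\le\zeta/\nu$,
\[
\|x^*-y^*\|\le\|G(b+\Delta b)-G(b)\|+\theta\|\Delta b\|\le\Gamma\,\frac\zeta\nu\,\|\Delta b\|.
\]
Finally, $\zeta/\nu\le\|x^*\|/\|b\|+\theta$.
\end{proof}

\begin{remark}
If $\sigma_{\min}(A)>\sigma_{\max}(B)$, then (\ref{rel}) holds with
\[
\kappa=\frac{\|A\|+\|B\|}{\sigma_{\min}(A)-\sigma_{\max}(B)},
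\]
so $\Gamma$ is explicit. Taking $\Delta b=r(x)$ turns (\ref{rel}) into a relative error bound for $x$.
\end{remark}

We now perturb all the data. Let $\widetilde F$ be the left side of the AVEs with $A+\Delta A$ and $B+\Delta B$ in place of $A$ and $B$, and let $\eta=\|\Delta A\|+\|\Delta B\|$.

\begin{theorem}\label{pert}
Let the AVEs (\ref{p1}) or (\ref{p2}) be regular. For all but an $\eps$-fraction of $b\in U$ the following holds. For any $\Delta A,\Delta B,\Delta b$ with $\alpha_\eps\eta<1$, the equation $\widetilde F(y)=b+\Delta b$ is solvable, and each solution $y^*$ satisfies
\[
\frac{\|x^*-y^*\|}{\|x^*\|}\le\frac{\alpha_\eps}{1-\alpha_\eps\eta}
\Big(\frac{\|\Delta b\|}{\|b\|}(\|A\|+\|B\|)+\eta\Big).
\]
\end{theorem}
\begin{proof}
Take $b\ne0$ for which (\ref{mainbound}) holds. The map $P=\widetilde F-F$ satisfies $\|P(y)\|\le\eta\|y\|$, and $\alpha_0\eta\le\alpha_\eps\eta<1$. So the continuous map $y\mapsto F^{-1}(b+\Delta b-P(y))$ sends the ball
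\[
\|y\|\le\frac{\alpha_0\|b+\Delta b\|}{1-\alpha_0\eta}
\]
into itself. Brouwer's theorem gives a fixed point, which solves the perturbed equation.

Any solution $y^*$ has $r(y^*)=\Delta b-P(y^*)$. By (\ref{mainbound}),
\[
\|x^*-y^*\|\le\alpha_\eps\big(\|\Delta b\|+\eta\|x^*\|+\eta\|x^*-y^*\|\big).
\]
Rearrange and use $\|b\|\le(\|A\|+\|B\|)\|x^*\|$.
\end{proof}

\begin{remark}
In \cite[Theorem 3.2]{WL} the same bracket is multiplied by the constant $\oa$ of the perturbed equation. That constant is infinite for a suitable $\Delta A$ of norm $1/\oa$. Theorem \ref{pert} covers all perturbations with $\eta<1/\alpha_\eps$. In the family of Theorem \ref{sharp}, $1/\oa$ tends to zero with $t$, while $1/\alpha_\eps\ge\eps\delta/(108n)$.
\end{remark}

\section{An application}

The LCP$(M,q)$ asks for $z\ge0$ with $w=Mz+q\ge0$ and $z^Tw=0$. Let $M$ be positive definite, not necessarily symmetric. Then there is a unique solution $z(q)$ for every $q$. The perturbation bounds of Chen and Xiang \cite{CX07}, derived again in \cite[Section 4]{WL}, use the constant
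\[
\beta(M)=\max\|(I-\Lambda+\Lambda M)^{-1}\Lambda\|\ge\|M^{-1}\|,
\]
where $\Lambda$ ranges over the diagonal matrices with entries in $[0,1]$. For most $q$ it is enough to know
\[
\mu=\min\{z^TMz:z\ge0,\ \|z\|=1\}.
\]

\begin{theorem}\label{lcp}
Let $M$ be positive definite. For all but an $\eps$-fraction of $q\in U$, and for all $\Delta M$ and $\Delta q$, every solution $y$ of the LCP$(M+\Delta M,q+\Delta q)$ satisfies
\[
\|y-z(q)\|\le\frac{53n}{\eps\delta\mu}\big(\|\Delta q\|+\|\Delta M\|\|y\|\big).
\]
\end{theorem}
\begin{proof}
Let $z=z(q)$ and $z'=z(q')$, with slack vectors $w$ and $w'$. Complementarity gives $(z-z')^T(w-w')\le0$, that is,
\[
(z-z')^T(q'-q)\ge(z-z')^TM(z-z').
\]
So $G(q)=-z(q)$ is monotone and Lipschitz continuous. From $\mu\|z\|^2\le z^TMz=-q^Tz$ we get $\|G(q)\|\le\|q\|/\mu$. Now apply Lemma \ref{global} and note that $y=z(q+\Delta q+\Delta My)$.
\end{proof}

If $M=(m_{ij})$ has nonnegative entries, then $\mu\ge\min_i m_{ii}$. This covers nonnegative least squares with a nonnegative design matrix of full column rank. With columns of unit length, the constant is at most $53n/(\eps\delta)$, however close to dependent the columns are.

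\section{A numerical example}

The numbers in this section are evaluations of closed formulas.

\medskip\noindent\textbf{Example 5.1.}
Let $B=I$ and $A=I+H$, where $H=(1/(i+j-1))$ is the Hilbert matrix. By Proposition \ref{sv}, $\theta=0$. The classical formula for the last diagonal entry of $H^{-1}$ gives
\[
\oa\ge\|H^{-1}\|\ge(2n-1)\binom{2n-2}{n-1}^2.
\]
To bound $\alpha_0$, put $\psi=x^TF(x)=x^THx+2\|x_-\|^2$. The matrix $H$ is positive definite with positive entries, and $\|H\|\le\pi$. Since $x_+=x+x_-$,
\[
\frac{\|x_+\|^2}{2n-1}\le x_+^THx_+\le2x^THx+2\pi\|x_-\|^2\le\pi\psi.
\]
Together with $\|x_-\|^2\le\psi/2$, this gives $\|x\|^2\le2\pi n\psi$. Hence $\alpha_0\le2\pi n$ and $\alpha_\eps\le108\pi n^2/(\eps\delta)$. For $99\%$ of all directions of $b$, an exponentially growing constant is thus replaced by a quadratic one, see Table 1.

\begin{table}[!htb]\centering
\begin{tabular}{lcccc}\hline
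$n$&10&20&30&40\\\hline
$\oa$ is at least&$4.4\times10^{10}$&$4.8\times10^{22}$&$5.3\times10^{34}$&$5.8\times10^{46}$\\
$\alpha_\eps$ is at most&$3.4\times10^{6}$&$1.4\times10^{7}$&$3.1\times10^{7}$&$5.5\times10^{7}$\\\hline
\end{tabular}
\caption{Error constants of Example 5.1 with $\eps=0.01$ and $\delta=1$.}
\end{table}

\section{Conclusion}

For regular AVEs of either type, the error constant of Wu and Li can be replaced, at all but an $\eps$-fraction of the right-hand sides in any ball, by $54n(\alpha_0+\theta)/(\eps\delta)$. For monotone AVEs this determines the best constant up to a factor of order $n/(\eps\delta)$, and that order is attained. The same estimate gives perturbation bounds for the AVEs and the LCP. We have not determined whether the logarithm in Theorem \ref{log} is necessary, and the absolute constants have not been optimized.

\end{document}
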